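\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\bv{\mathbf{v}}
\def\M{\mathbf{M}}
\def\I{\mathbf{I}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}
\def\sign{\mathrm{sign}\,}

\begin{document}

\title[Classification of arbitrary data streams]{Self-weighted Christoffel functions and the classification of arbitrary data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that if each data point enters the moment matrices with a weight given by the current Christoffel functions, one obtains a classifier that makes at most $1+\eps$ times as many mistakes as any semi-algebraic classifier with a margin, plus an additive term. In fixed dimension this term is polynomial in the degree, and polylogarithmic in the inverse margin and in the number of points. The data may be adversarial, the classes may overlap, and it is enough to be told whether each answer was right. The method makes one pass and uses only rank-one updates. We also obtain learning rates, and a similar guarantee for rational least squares in several variables.
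\end{abstract}

\maketitle

\section{Introduction}

This note deals with the supervised classification of points $\x\in\R^n$ into $m\geq2$ classes, when nothing is assumed about the data. Lasserre \cite{Las} attaches to each class the Christoffel function (CF) of degree $t$ of its distribution, and assigns $\x$ to the class whose CF is largest at $\x$. He proves that when the classes occupy disjoint sets, this rule is eventually correct away from their boundaries. He leaves open how the rule performs when the classes overlap and which learning rates it can reach, and he notes that its matrices have a size ${n+t\choose n}$ that restricts it to small dimension. For the rule as it stands, a little overlap can be fatal: its error may tend to $0.49$ while the Bayes error is as small as we please (Example \ref{ex-1}). For background on the CF in data analysis we refer to \cite{LPP}, and for rates in support estimation to \cite{VBP}.

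\paragraph{Contribution}
We first keep the rule of \cite{Las} and change the measures. A misclassified point is added to its class with a weight proportional to the current CF of that class at that point. On \emph{every} sequence of labelled points, the number of mistakes is then at most about $m$ times that of the best classifier defined by ratios of sums of squares of lower degree, plus an additive term (Theorem \ref{th-A}). For two classes, no deterministic rule has a better factor.

Our main result (Theorem \ref{th-B}) brings the factor down to $1+O(\eps)$ by a randomized variant. This variant needs only \emph{bandit feedback}: it sees the cost of its own answer and never the true class. As a consequence (Theorem \ref{th-semi}), let $f$ be any classifier that depends only on the signs of polynomials whose degrees add up to $D$. For fixed $n$ and $\eps$, on $N$ points of $[-1,1]^n$ chosen and labelled by an adversary, with high probability
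\begin{equation}
\label{intro}
\#\{\mbox{mistakes}\}\,\leq\,(1+\eps)\,L_\gamma(f)\,+\,m\cdot\mathrm{poly}\big(D,\,\log(1/\gamma),\,\log(mN)\big)\,.
\end{equation}
Here $L_\gamma(f)$ counts the points at which $f$ is wrong or has margin less than $\gamma$. The work per point obeys a bound of the same form as the last term. The method can also be run in a number of operations polynomial in $n,m,t$ and $N$. If the points lie on an unknown algebraic variety of bounded dimension and degree, the additive term is polynomial in $n$ as well.

For random samples we deduce universal Bayes consistency, and the rate $(\log N)^{O(1)}/N$ for classes with piecewise analytic boundaries, in a form that tolerates arbitrary label noise (Theorem \ref{th-iid}). Finally, for real-valued labels, the CF of mixed degree introduced in \cite{Las} competes in the same way with every rational function (Theorem \ref{th-reg}).

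One observation drives all the proofs. A good classifier of degree $k$ provides just one good direction in a space of polynomials, and we do not know how to find it. But its \emph{multiples} by polynomials of degree $t-k$ are just as good, and for $t\gg nk$ they form a space of nearly the same dimension as $\R[\x]_t$. A determinant can overlook one direction, but not a space of that size.

\paragraph{Related work}
If computation is ignored, bounds like \eqref{intro}, with better additive terms, follow from exponential weights over a net of classifiers; see \cite{CL}, and \cite{ACFS,ABL} for bandit feedback. Such a net has size exponential in $D^n$. The efficient methods we know of give something else. Some compare with a convex surrogate of the number of mistakes, or assume separable data, and pay at least a power of $1/\gamma$ \cite{CCG,KST,Bey}. Others compete with Lipschitz rules \cite{HM}, need random points and an optimization oracle \cite{Aga}, or need a correct model of the costs \cite{FR}. The sign of a polynomial is a halfspace in the space of monomials, but this does not help, because for general halfspaces any constant factor is intractable under a complexity assumption \cite{Dan}. To our knowledge, for $n\geq2$ no published method attains \eqref{intro} in time polynomial in $D$ and $\log(1/\gamma)$, even with a larger constant factor.

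Several ingredients are borrowed. Log-determinant potentials are standard in online learning \cite{CCG,CL}. The sampling in Rule B adapts the log-barrier method for bandits without contexts \cite{FLLST}. Weights of the form $1/(\bv^T\M^{-1}\bv)$ appear in Tyler's estimator \cite{Tyl}, and weighting by the reciprocal of the current denominator is the idea of Sanathanan and Koerner \cite{SK}. Inequality \eqref{macaulay} is a determinant version of the growth bound for Hilbert functions that follows from Macaulay's theorem \cite{Mac}. Lemma \ref{lem-newman} uses Newman's approximation of the sign \cite{New} in the manner of \cite{BRS}.

\subsection{Notation, definitions and preliminary results}

We write $[m]=\{1,\ldots,m\}$. The space $\R[\x]_t$ of polynomials of degree at most $t$ has dimension $s(t)={n+t\choose n}$. Put $x_0:=1$, $\omega(\x):=1+\vert\x\vert^2$, and
\[\bv_t(\x)\,:=\,\Big(\sqrt{t!/\alpha!}\;x_0^{\alpha_0}\cdots x_n^{\alpha_n}\Big)_{\alpha\in\N^{n+1},\,\vert\alpha\vert=t}\,,\]
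so that $\bv_t(\x)^T\bv_t(\x')=(1+\x^T\x')^t$. We identify $p\in\R[\x]_t$ with its vector of coefficients in this basis, and $\Vert p\Vert_t$ is the Euclidean norm of that vector (the Bombieri norm). The map $\bv_t(\x)\mapsto\bv_{t-k}(\x)\otimes\bv_k(\x)$ preserves inner products, so it extends to a linear isometry. The adjoint of this isometry sends $h\otimes q$ to $hq$, and hence
\begin{equation}
\label{product}
\Vert hq\Vert_t\,\leq\,\Vert h\Vert_{t-k}\,\Vert q\Vert_k\,,\qquad h\in\R[\x]_{t-k}\,,\ q\in\R[\x]_k\,.
\end{equation}
Let $\Sigma_k$ be the set of finite sums of squares $\sigma=\sum_lq_l^2$ with $q_l\in\R[\x]_k$. We regard the decomposition as given and put $\vert\sigma\vert:=\sum_l\Vert q_l\Vert_k^2$. By Cauchy--Schwarz, $\sigma\leq\vert\sigma\vert\,\omega^k$.

\paragraph{Moment matrix}
For a positive measure $\nu$ with finite support we use the regularized moment matrix
\[\M_t(\nu)\,:=\,\I+\int\bv_t\,\bv_t^T\,d\nu\,.\]

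\paragraph{Christoffel function}
The CF of a positive definite matrix $\M$ of size $s(t)$ is
\begin{equation}
\label{CF}
\Lambda^{\M}(\x)\,:=\,\big[\bv_t(\x)^T\M^{-1}\bv_t(\x)\big]^{-1}\,=\,\min_{p\in\R[\x]_t}\{\,p^T\M\,p\,:\,p(\x)=1\,\}\,.
\end{equation}
It is nondecreasing in $\M$. We write $\Lambda^\nu_t$ when $\M=\M_t(\nu)$. Thus
\begin{equation}
\label{CF-ineq}
p(\x)^2\,\Lambda^\nu_t(\x)\,\leq\,\Vert p\Vert_t^2+\int p^2\,d\nu\,,\qquad p\in\R[\x]_t\,.
\end{equation}
To \emph{add the mass $w$ at $\x$} to $\M$ is to replace $\M$ by $\M'=\M+w\,\bv_t(\x)\bv_t(\x)^T$. If $w>-\Lambda^{\M}(\x)$ then $\M'\succ0$, and the usual rank-one formulas give
\begin{equation}
\label{rank-one}
\Lambda^{\M'}(\x)\,=\,\Lambda^{\M}(\x)+w\,,\qquad\frac{\det\M'}{\det\M}\,=\,1+\frac{w}{\Lambda^{\M}(\x)}\,.
\end{equation}
We often use $z/(1+z)\leq\log(1+z)\leq z$ for $z\geq0$.

\subsection{Setting}

There are $N\geq2$ rounds. In round $i$ an adversary, who knows the past, selects a point $\x_i\in\R^n$ and costs $c_i:[m]\to[0,1]$. The learner sees $\x_i$, gives an answer $a_i\in[m]$, possibly at random, and pays $c_i(a_i)$. In classification $c_i(a)=1_{a\neq y_i}$, where $y_i$ is the label. With \emph{full feedback} the learner is then told $y_i$. With \emph{bandit feedback} it is told only $c_i(a_i)$.

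A \emph{rational policy of degree $k$} is a tuple $\tau=(\tau_1,\ldots,\tau_m)\in\Sigma_k^m$ whose sum $Q:=\sum_a\tau_a$ is positive at the points $\x_i$. It answers $a$ with probability $\tau_a(\x)/Q(\x)$. Its cost and its condition number are
\begin{equation}
\label{policy}
L(\tau):=\sum_{i=1}^N\sum_{a=1}^mc_i(a)\,\frac{\tau_a(\x_i)}{Q(\x_i)}\,,\qquad
\Gamma(\tau):=\Big(\sum_{a=1}^m\vert\tau_a\vert\Big)\max_{i\leq N}\frac{\omega(\x_i)^k}{Q(\x_i)}\,\geq\,1\,.
\end{equation}
Both are invariant under scaling of $\tau$. The cost is not convex in $\tau$. The condition number will enter our bounds only through its logarithm.

The learner works with a degree $t\geq k$ and a parameter $\eps\in(0,1/4]$, and knows nothing else about $\tau$. Put
\begin{equation}
\label{kappa}
\kappa\,:=\,\frac{s(t)}{s(t-k)}\,=\,\prod_{j=1}^n\Big(1+\frac{k}{t-k+j}\Big)\,.
\end{equation}
Then $\kappa\leq e^{\eps}$ as soon as $t\geq k(1+n/\eps)$. Finally, $r_t\leq s(t)$ denotes the dimension of the space of restrictions of $\R[\x]_t$ to $\{\x_1,\ldots,\x_N\}$.

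The following example shows why the rule of \cite{Las} has to be modified.

\begin{ex}
\label{ex-1}
Let $n=1$ and $0<b<1$. Let class 1 have mass $0.51$ and the arcsine law on $[-1,1]$, and let class 2 have mass $0.49$ and the arcsine law on $[-b,b]$. The Bayes error is at most $b$. For the arcsine probability on $[-1,1]$, the reciprocal of the classical CF at $\cos\theta$ is $1+2\sum_{j=1}^t\cos^2j\theta=t+O(1/\sin\theta)$. So $t$ times the CF of a class tends to the mass of that class inside its interval, and it tends to $0$ outside. The classifier of \cite{Las} therefore ends up answering 1 at each point of $(-1,1)$, and its error tends to $0.49$.
\end{ex}

\section{Main result}

We first prove two inequalities that relate the degrees $t$ and $t-k$. We apply them to the classifier of \cite{Las} with weights, and then to its randomized variant. The remaining subsections treat semi-algebraic classifiers, random samples and real-valued labels.

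\subsection{The CF in two different degrees}

\begin{lemma}
\label{lem-mult}
Let $\sigma_1,\ldots,\sigma_m\in\Sigma_k$ with $\sum_a\vert\sigma_a\vert\leq1$. Let $\nu_1,\ldots,\nu_m$ and $\rho$ be positive measures with finite support such that $\rho\geq\sum_a\sigma_a\nu_a$. Then
\[\Lambda^{\rho}_{t-k}(\x)\,\geq\,\sum_{a=1}^m\sigma_a(\x)\,\Lambda^{\nu_a}_t(\x)\,,\qquad\forall\x\in\R^n\,.\]
\end{lemma}

\begin{proof}
Write $\sigma_a=\sum_lq_{a,l}^2$ and let $h\in\R[\x]_{t-k}$ with $h(\x)=1$. By \eqref{CF-ineq} applied to $hq_{a,l}$, and by \eqref{product},
\[q_{a,l}(\x)^2\,\Lambda^{\nu_a}_t(\x)\,\leq\,\Vert h\Vert_{t-k}^2\Vert q_{a,l}\Vert_k^2+\int h^2q_{a,l}^2\,d\nu_a\,.\]
The right-hand sides add up to at most $\Vert h\Vert_{t-k}^2+\int h^2d\rho$. Now minimize over $h$.
\end{proof}

\begin{lemma}
\label{lem-det}
Let $B\geq1$, and for $i\in[N]$ let $w_i\geq0$ and $\psi_i\geq\omega(\x_i)^k/B$. Put
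\begin{equation}
\label{def-X}
\nu:=\sum_{i\leq N}w_i\,\delta_{\x_i}\,,\qquad\rho_i:=\sum_{l<i}w_l\,\psi_l\,\delta_{\x_l}\,,\qquad X_i:=\frac{w_i\,\psi_i}{\Lambda^{\rho_i}_{t-k}(\x_i)}\,.
\end{equation}
Then
\[\log\det\M_t(\nu)\,\leq\,\kappa\,\Big[\sum_{i=1}^N\log(1+X_i)+r_t\log B\Big]\,.\]
\end{lemma}

\begin{proof}
We first show that for every $t\geq1$ and every positive measure $\nu$ with finite support,
\begin{equation}
\label{macaulay}
\frac{\log\det\M_t(\nu)}{s(t)}\,\leq\,\frac{\log\det\M_{t-1}(\omega\nu)}{s(t-1)}\,.
\end{equation}
For $0\leq j\leq n$, let $D_j$ be the $s(t-1)\times s(t)$ matrix whose entry $(\beta,\alpha)$ is $\sqrt{\alpha_j/t}$ if $\alpha=\beta+e_j$, and $0$ otherwise. Then $D_j\bv_t(\x)=x_j\bv_{t-1}(\x)$. The matrices $D_j^TD_j$ and $D_jD_j^T$ are diagonal, with entries $\alpha_j/t$ and $(\beta_j+1)/t$ respectively. Hence
\[\sum_jD_j^TD_j=\I\,,\qquad\sum_jD_jD_j^T=\theta^{-1}\I\,,\qquad\mbox{where }\theta:=\frac{t}{t+n}=\frac{s(t-1)}{s(t)}\,.\]
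So the linear map $\mathcal{T}(G):=\theta\sum_jD_jGD_j^T$ preserves positive semidefiniteness, sends $\I$ to $\I$, and multiplies traces by $\theta$.

Let $G\succ0$ have eigenvalues $g_p$ and orthonormal eigenvectors $u_p$, and let $(z_l)$ be an orthonormal basis of eigenvectors of $\mathcal{T}(G)$. The numbers $b_{lp}:=z_l^T\mathcal{T}(u_pu_p^T)z_l$ are nonnegative, with $\sum_pb_{lp}=1$ and $\sum_lb_{lp}=\theta$. By concavity of the logarithm,
\[\log\det\mathcal{T}(G)\,=\,\sum_l\log\sum_pb_{lp}\,g_p\,\geq\,\sum_{l,p}b_{lp}\log g_p\,=\,\theta\log\det G\,.\]
As $\mathcal{T}(\M_t(\nu))=\M_{t-1}(\theta\omega\nu)\preceq\M_{t-1}(\omega\nu)$, this proves \eqref{macaulay}.

Applying \eqref{macaulay} $k$ times gives $\log\det\M_t(\nu)\leq\kappa\log\det(\I+A)$, where $\I+A=\M_{t-k}(\omega^k\nu)$. The matrix $A\succeq0$ has rank at most $r_{t-k}\leq r_t$, and each nonzero eigenvalue $z$ of $A$ satisfies $1+z\leq B(1+z/B)$. Therefore
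\[\det(\I+A)\,\leq\,B^{r_t}\det(\I+A/B)\,\leq\,B^{r_t}\det\M_{t-k}(\rho_{N+1})\,.\]
By \eqref{rank-one}, the last determinant equals $\prod_i(1+X_i)$.
\end{proof}

\subsection{The Christoffel classifier with weights}

Consider classification with full feedback.

\paragraph{Rule A}
Start with $\nu_1=\cdots=\nu_m=0$. In round $i$, answer
\[a_i\in\arg\max_{j\in[m]}\Lambda^{\nu_j}_t(\x_i)\,.\]
If $a_i\neq y_i$, add $w_i\delta_{\x_i}$ to $\nu_{y_i}$, where $w_i:=\eps\,\Lambda_t^{\nu_{y_i}}(\x_i)$. Otherwise put $w_i:=0$.

\smallskip
In other words, after a mistake the score of the true class at $\x_i$ is multiplied by $1+\eps$.

\begin{theorem}
\label{th-A}
For every sequence $(\x_i,y_i)_{i\leq N}$ and every rational policy $\tau$ of degree $k\leq t$, Rule A satisfies
\[\#\{i:a_i\neq y_i\}\,\leq\,(1+\eps)\,m\,\kappa\,\Big[L(\tau)+1+\frac{r_t}{\eps}\log\big(mN\Gamma(\tau)\big)\Big]\,.\]
\end{theorem}

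\begin{proof}
By \eqref{rank-one}, each mistake multiplies one of the numbers $\det\M_t(\nu_j)$ by $1+\eps$. After the last round each $\nu_j$ is at most $\nu:=\sum_iw_i\delta_{\x_i}$, and so
\begin{equation}
\label{A-1}
\frac{\eps}{1+\eps}\,\#\{i:a_i\neq y_i\}\,\leq\,\sum_{j=1}^m\log\det\M_t(\nu_j)\,\leq\,m\log\det\M_t(\nu)\,.
\end{equation}
Normalize $\sum_a\vert\tau_a\vert=1$ and put $\sigma_j:=\frac{1}{m-1}\sum_{a\neq j}\tau_a$, so that $\sum_j\vert\sigma_j\vert=1$. We use Lemma \ref{lem-det} with $B=mN\Gamma(\tau)$ and
\[\psi_i\,:=\,\sigma_{y_i}(\x_i)+\frac{Q(\x_i)}{(m-1)N}\,\geq\,\frac{\omega(\x_i)^k}{B}\,.\]
Suppose that round $i$ is a mistake, and let $\nu_j$ denote the measures at the start of that round. Then $\rho_i\geq\sum_j\sigma_j\nu_j$. Moreover $\Lambda_t^{\nu_{a_i}}(\x_i)\geq\Lambda_t^{\nu_{y_i}}(\x_i)$ by the choice of $a_i$, and $\sigma_{a_i}+\sigma_{y_i}\geq Q/(m-1)$ because $a_i\neq y_i$. Lemma \ref{lem-mult} gives
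\[\Lambda^{\rho_i}_{t-k}(\x_i)\,\geq\,\frac{Q(\x_i)}{m-1}\,\Lambda_t^{\nu_{y_i}}(\x_i)\,,\quad\mbox{whence}\quad
X_i\,\leq\,\eps\,\Big(1-\frac{\tau_{y_i}(\x_i)}{Q(\x_i)}+\frac1N\Big)\,.\]
In the other rounds $X_i=0$. Thus $\sum_iX_i\leq\eps(L(\tau)+1)$, and the result follows from \eqref{A-1} and Lemma \ref{lem-det}.
\end{proof}

For $m=2$, no deterministic rule has a leading factor below $2$. Indeed, present one point $N$ times, each time with the label that the rule does not give. The rule makes $N$ mistakes, whereas one of the two constant classifiers makes at most $N/2$.

\subsection{The general case: arbitrary costs and bandit feedback}

We now attach a matrix $\M_a$ to each \emph{answer} $a\in[m]$. It records where that answer has been costly, so a small CF is now favourable. Where the classes overlap, all answers are costly. This common part does not help to choose between them, and we move it to an additional matrix $\M_0$.

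In round $i$, write $\Lambda_a:=\Lambda^{\M_a}(\x_i)$ for the current matrices, $0\leq a\leq m$, and let $H:=m/\sum_{a=1}^m\Lambda_a^{-1}$ be the harmonic mean of $\Lambda_1,\ldots,\Lambda_m$.

\paragraph{Rule B}
Start with $\M_0=\M_1=\cdots=\M_m=\I$. Round $i$ has three steps, in which all masses are added at $\x_i$.
\begin{enumerate}
\item If $\Lambda_0<(1-\eps)H$, add the mass $\eps\lambda$ to $\M_0$ and the mass $-(1-\eps)\lambda$ to each of $\M_1,\ldots,\M_m$. Choose $\lambda>0$ so that the matrices remain positive definite and the new values satisfy $(1-\eps)H\leq\Lambda_0\leq H$.
\item Draw the answer $a_i$ with probabilities $\pi_i(a):=H/(m\Lambda_a)$, $a\in[m]$.
\item Observe $c_i(a_i)$, and add the mass $\eps\,c_i(a_i)\,\Lambda_{a_i}$ to $\M_{a_i}$.
\end{enumerate}
Steps 2 and 3 use the values reached after Step 1. A suitable $\lambda$ exists by \eqref{rank-one}: as $(1-\eps)\lambda$ grows from $0$ to $\min_{a\geq1}\Lambda_a$, the new $\Lambda_0$ increases and the new $H$ decreases continuously to $0$.

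\begin{theorem}
\label{th-B}
Fix an adversary, a rational policy $\tau$ of degree $k\leq t$, and $\delta\in(0,1)$. With probability at least $1-\delta$, Rule B satisfies
\begin{equation}
\label{main}
\sum_{i=1}^Nc_i(a_i)\,\leq\,(1+5\eps)\,\kappa\,\Big[L(\tau)+1+\frac{m}{\eps^2}\Big(r_t\log\big(mN\Gamma(\tau)\big)+\log\frac1\delta\Big)\Big]\,.
\end{equation}
The same inequality holds between the expectations of the two sides, with the term $\log(1/\delta)$ omitted.
\end{theorem}

If the sequence $(\x_i,c_i)$ does not depend on the learner's answers, then $\tau$ may be chosen with knowledge of the whole sequence.

\begin{proof}
Put $w_i:=\eps^2c_i(a_i)\Lambda_{a_i}$, with $\Lambda_{a_i}$ as in Step 3. At any moment, let $\nu_a$ be the sum of the measures $w_l\delta_{\x_l}$ over the completed rounds $l$ with $a_l=a$. Step 1 does not change $(1-\eps)\M_0+\eps\M_a$, and therefore at all times
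\begin{equation}
\label{invariant}
(1-\eps)\,\M_0+\eps\,\M_a\,=\,\M_t(\nu_a)\,,\qquad a\in[m]\,.
\end{equation}

\emph{The cost of the learner.} Consider
\[\Psi\,:=\,(1-\eps)\log\det\M_0+\frac{\eps}{m}\sum_{a=1}^m\log\det\M_a\,,\]
which is initially $0$. By \eqref{rank-one}, its derivative with respect to $\lambda$ in Step 1 is $\eps(1-\eps)(\Lambda_0^{-1}-H^{-1})$. This is nonnegative up to the chosen $\lambda$, since $\Lambda_0/H$ increases and does not exceed $1$ at the end. Step 3 increases $\Psi$ by
\[\frac{\eps}{m}\log\big(1+\eps\,c_i(a_i)\big)\,\geq\,\frac{\eps^2\,c_i(a_i)}{m(1+\eps)}\,.\]
On the other hand, \eqref{invariant} and the concavity of $\log\det$ give $\Psi\leq\frac1m\sum_a\log\det\M_t(\nu_a)$. Hence, with $\nu:=\sum_iw_i\delta_{\x_i}$,
\begin{equation}
\label{B-1}
\sum_{i=1}^Nc_i(a_i)\,\leq\,\frac{m(1+\eps)}{\eps^2}\,\log\det\M_t(\nu)\,.
\end{equation}

\emph{The cost of the policy.} Normalize $\sum_a\vert\tau_a\vert=1$. We use Lemma \ref{lem-det} with $B=mN\Gamma(\tau)$ and
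\[\psi_i\,:=\,\tau_{a_i}(\x_i)+\frac{Q(\x_i)}{mN}\,\geq\,\frac{\omega(\x_i)^k}{B}\,.\]
Consider the state after Step 1 of round $i$. We have $\rho_i\geq\sum_a\tau_a\nu_a$, and $\M_t(\nu_a)\succeq(1-\eps)\M_0$ by \eqref{invariant}. So by Lemma \ref{lem-mult},
\[\Lambda^{\rho_i}_{t-k}(\x_i)\,\geq\,(1-\eps)\,Q(\x_i)\,\Lambda_0\,\geq\,(1-\eps)^2\,Q(\x_i)\,H\,.\]
Since $\Lambda_a/H=1/(m\pi_i(a))$, it follows that
\[X_i\,\leq\,\eta\,\frac{c_i(a_i)}{\pi_i(a_i)}\Big(\frac{\tau_{a_i}(\x_i)}{Q(\x_i)}+\frac{1}{mN}\Big)\,,\qquad\mbox{where }\eta:=\frac{\eps^2}{m(1-\eps)^2}\,.\]
Let $\ell_i:=\sum_ac_i(a)\tau_a(\x_i)/Q(\x_i)$. Conditionally on the past and on $(\x_i,c_i)$, the answer $a_i$ has law $\pi_i$, so the conditional expectation of $X_i$ is at most $\eta(\ell_i+1/N)$. That of $(1+X_i)\,e^{-\eta(\ell_i+1/N)}$ is then at most $1$. Consequently
\[Z\,:=\,e^{-\eta(L(\tau)+1)}\prod_{i=1}^N(1+X_i)\quad\mbox{satisfies}\quad\E\,Z\leq1\,.\]

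\emph{Conclusion.} By \eqref{B-1} and Lemma \ref{lem-det}, for every outcome,
\[\sum_{i=1}^Nc_i(a_i)\,\leq\,(1+\eps)\,\kappa\,\Big[\frac{L(\tau)+1}{(1-\eps)^2}+\frac{m}{\eps^2}\big(r_t\log B+\log Z\big)\Big]\,.\]
By Markov's inequality $\log Z\leq\log(1/\delta)$ with probability at least $1-\delta$, and by Jensen's inequality $\E\log Z\leq0$. Finally, $(1+\eps)/(1-\eps)^2\leq1+5\eps$ for $\eps\leq1/4$.
\end{proof}

\begin{remark}
For fixed $n$ and $\eps$, and $t=\lceil k(1+n/\eps)\rceil$, the factor $m\,r_t$ in \eqref{main} is $O(m\,s(k))$. A standard argument shows that an additive term of this order is needed. Take $s(k)$ points that admit Lagrange polynomials $p_j\in\R[\x]_k$, give them independent uniform labels, and present each point $m-1$ times. The policy $\tau_a=\sum p_j^2$, where the sum runs over the points labelled $a$, has cost $0$. With bandit feedback, the first $l$ answers at a given point are all wrong with probability at least $1-l/m$. So every rule makes at least $(m-1)s(k)/2$ mistakes on average. We do not claim that the logarithmic factor is sharp.
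\end{remark}

\paragraph{Computational cost}
We count arithmetic operations on real numbers. Step 1 can be done by bisection on $z:=\Lambda_0/\min_{a\geq1}\Lambda_a$, which is an increasing fractional linear function of $\lambda$. Indeed $\Lambda_0/H=z\,g(z)$, where $g$ is nonincreasing with values in $[1/m,1]$. So $\Lambda_0=H$ at some $z^*\in[1,m]$, and every $z\in[(1-\eps)z^*,z^*]$ is acceptable. This takes $O(m\log(m/\eps))$ operations.

If the inverses $\M_a^{-1}$ are stored, the rest of a round takes $O(m\,s(t)^2)$ operations, and no data point has to be kept. Alternatively, write $\M_a^{-1}=\I+VC_aV^T$, where the columns of $V$ are the vectors $\bv_t(\x_l)$ seen so far. The Sherman--Morrison formula updates $C_a$ from the inner products $(1+\x_l^T\x_i)^t$ alone. Apart from the bisection, round $i$ then takes $O(mi^2+i(n+t))$ operations, however large $s(t)$ may be. The same applies to Rule A.

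\subsection{Application to semi-algebraic classifiers}

Let $g_j\in\R[\x]_{d_j}$, $j\in[J]$, with $d_j\geq1$, and put $D:=\sum_jd_j$. We scale each $g_j$ so that the sum $\Vert g_j\Vert_{\ell^1}$ of the absolute values of its monomial coefficients is at most $1$. Then $\vert g_j\vert\leq1$ on $[-1,1]^n$. With an arbitrary map $F:\{-1,1\}^J\to[m]$ and the convention $\sign0=1$, consider the classifier
\begin{equation}
\label{semi}
f(\x)\,:=\,F\big(\sign g_1(\x),\ldots,\sign g_J(\x)\big)\,.
\end{equation}
This covers unions of polytopes, decision trees with polynomial tests, and the choice of the largest of $m$ polynomial scores. The \emph{margin} of $f$ at $\x$ is $\min_j\vert g_j(\x)\vert$. For $\gamma\in(0,1/2]$, let $L_\gamma(f)$ be the total cost of $f$ when each round with margin less than $\gamma$ is charged $1$.

\begin{lemma}
\label{lem-newman}
Let $k:=D\,\lceil\log_2(1/\gamma)\rceil\,\lceil\log_9(JN)\rceil$. There is a rational policy $\tau$ of degree $k$ that answers $f(\x)$ with probability at least $1-1/N$ at every $\x\in[-1,1]^n$ with margin at least $\gamma$. For any points $\x_i\in[-1,1]^n$, it satisfies $\Gamma(\tau)\leq(32(n+1)/\gamma)^k$.
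\end{lemma}

\begin{proof}
Put $b:=\lceil\log_2(1/\gamma)\rceil$, $u:=\lceil\log_9(JN)\rceil$ and $P(z):=\prod_{l=1}^b(z+2^{-l})^u$. If $z\in[\gamma,1]$ then $2^{-l}\leq z\leq2^{1-l}$ for some $l\in[b]$. The ratio $\vert z-2^{-l}\vert/(z+2^{-l})$ is at most $1/3$ for this $l$, and at most $1$ for the others. Hence $P(-z)^2\leq P(z)^2/(JN)$. Define
\[\tau_a\,:=\,\sum_{\xi\in F^{-1}(a)}\ \prod_{j=1}^JP(\xi_jg_j)^2\,,\quad\mbox{so that}\quad Q\,=\,\prod_{j=1}^J\big(P(g_j)^2+P(-g_j)^2\big)\,.\]
This policy draws independent signs $\xi_j$, with probabilities proportional to $P(\xi_jg_j(\x))^2$, and answers $F(\xi)$. Where the margin is at least $\gamma$, each $\xi_j$ differs from $\sign g_j(\x)$ with probability at most $1/(JN)$. This proves the first claim.

Next, $Q\geq P(0)^{2J}=2^{-Jub(b+1)}\geq(\gamma/4)^k$. The norm $\Vert\cdot\Vert_{\ell^1}$ is submultiplicative and dominates $\Vert\cdot\Vert_k$, so $\sum_a\vert\tau_a\vert\leq2^J4^{Jbu}\leq8^k$. Finally, $\omega\leq n+1$ on the cube.
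\end{proof}

\begin{theorem}
\label{th-semi}
Let $k$ be as in Lemma \ref{lem-newman} and $t:=\lceil k(1+n/\eps)\rceil$. Fix a classifier \eqref{semi}, an adversary whose points lie in $[-1,1]^n$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the total cost of Rule B is at most
\[(1+8\eps)\,\Big[L_\gamma(f)+2+\frac{m}{\eps^2}\Big(r_t\,k\log\frac{32(n+1)}{\gamma}+r_t\log(mN)+\log\frac1\delta\Big)\Big]\,.\]
\end{theorem}

\begin{proof}
The policy of Lemma \ref{lem-newman} has $L(\tau)\leq L_\gamma(f)+1$. Apply Theorem \ref{th-B}, with $\kappa\leq e^\eps$ and $(1+5\eps)e^\eps\leq1+8\eps$.
\end{proof}

Since $r_t\leq s(t)\leq(t+1)^n$, this proves \eqref{intro} after rescaling $\eps$.

\begin{remark}
\label{rem-variety}
Suppose that the points lie on a complex algebraic variety of pure dimension $d$ and degree $\Delta$. By Chardin's bound on the Hilbert function \cite{Cha}, $r_t\leq\Delta{t+d\choose d}$. As $t=O(nk/\eps)$, for fixed $d$ both the additive term and the running time are polynomial in the ambient dimension $n$. The rule does not need to know the variety.
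\end{remark}

\subsection{Application to supervised classification with noisy labels}

Let the pairs $(\x_i,y_i)$ be independent, with an arbitrary common law $\mu$ on $\R^n\times[m]$ whose first marginal is $\phi$. For a possibly randomized classifier, $\err(\cdot)$ is its probability of error on a new pair drawn from $\mu$. Let $\pi_i(\cdot\,\vert\,\x)$ be the law that Rule B would use in round $i$ if $\x_i$ were $\x$, and let $\bar\pi_N:=\frac1N\sum_i\pi_i$ be the usual averaged classifier.

\begin{theorem}
\label{th-iid}
{\rm (i)} Let $t=t_N\to\infty$ and $\eps=\eps_N\to0$ with $t^n\log N/(\eps^2N)\to0$. Then for every $\mu$, $\E\,\err(\bar\pi_N)$ tends to the Bayes error.

{\rm (ii)} Let $\phi$ be supported in $[-1,1]^n$ with a bounded density. Let
\[f=F(\sign h_1,\ldots,\sign h_J)\,,\]
where each $h_j$ is real analytic near $[-1,1]^n$ and not identically zero on it. Fix $\eps$ and take $t=\lceil(\log N)^4\rceil$. Then as $N\to\infty$,
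\[\E\,\err(\bar\pi_N)\,\leq\,(1+8\eps)\,\err(f)+O\big((\log N)^{4n+4}/N\big)\,.\]
\end{theorem}

In (ii), noiseless labels as in \cite{Las} correspond to $\err(f)=0$. Nothing is assumed about the noise otherwise.

\begin{proof}
The map $\pi_i$ is independent of $(\x_i,y_i)$, so $N\,\E\,\err(\bar\pi_N)$ is the expected number of mistakes. If $\Gamma(\tau)\leq\Gamma$ almost surely, Theorem \ref{th-B} therefore gives
\begin{equation}
\label{oracle}
\E\,\err(\bar\pi_N)\,\leq\,(1+5\eps)\,\kappa\,\Big[\err(\tau)+\frac{1}{N}+\frac{m\,s(t)\log(mN\Gamma)}{\eps^2N}\Big]\,.
\end{equation}

(i) Let $f^*$ be a Bayes classifier and $\zeta\in(0,1/2)$. Choose compact sets $K_a\subset\{f^*=a\}$ whose union $K$ has $\phi(K)\geq1-\zeta$. By the Weierstrass theorem there are $k$ and $p_a\in\R[\x]_k$ with $\vert p_a-1_{K_a}\vert\leq\zeta$ on $K$. Choose $\zeta'>0$ with $\zeta'\omega^k\leq\zeta$ on $K$, and put $\tau_a:=p_a^2+\zeta'\omega^k\in\Sigma_k$. Then $\err(\tau)\leq\err(f^*)+O(m\zeta)$, and $\Gamma(\tau)\leq\sum_a\vert\tau_a\vert/\zeta'$ for all data. Let $N\to\infty$ in \eqref{oracle}, so that $\kappa\to1$, and then let $\zeta\to0$.

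(ii) We use two classical facts about such a function $h$. First, there are $C,\beta>0$ such that the set $\{\x\in[-1,1]^n:\vert h(\x)\vert\leq u\}$ has volume at most $Cu^\beta$ for all $u>0$. Second, the coefficients of $h$ in the tensor Chebyshev basis $(T_\alpha)$ decay geometrically in $\vert\alpha\vert$. Take the same $\beta$ for all the $h_j$, and $u=N^{-1/\beta}$.

Truncate the series of each $h_j$ at a total degree $d=O(\log N)$, so that the uniform error is at most $u/2$. As $\Vert T_\alpha\Vert_{\ell^1}\leq3^{\vert\alpha\vert}$, the truncations have $\ell^1$-norm at most $C'3^d$ for some $C'\geq1$. Divide them by $C'3^d$ to obtain the $g_j$, and put $\gamma:=u/(2C'3^d)$, so that $\log(1/\gamma)=O(\log N)$. Outside a set of $\phi$-measure $O(1/N)$ we have $\sign g_j=\sign h_j$ and $\vert g_j\vert\geq\gamma$ for all $j$.

Lemma \ref{lem-newman} now gives a policy of degree $k=O((\log N)^3)$, with $\err(\tau)\leq\err(f)+O(1/N)$ and $\log\Gamma=O((\log N)^4)$. For large $N$ we have $\kappa\leq e^\eps$, and the result follows from \eqref{oracle}.
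\end{proof}

\subsection{The case of real-valued labels}

Let now $y_i\in[-1,1]$ be revealed after each prediction. Following Marx et al.\ \cite{Marx}, we predict by maximizing a CF of the pairs $(\x,y)$. As in \cite{Las}, we bound the two degrees separately: $t$ in $\x$, and here $1$ in $y$. The polynomials are thus $p(\x)-y\,q(\x)$, with basis vector $\hat\bv(\x,y):=(\bv_t(\x),-y\,\bv_t(\x))$.

\paragraph{Rule C}
Start with $\hat\M=\I$, of size $2s(t)$. In round $i$, the reciprocal of the CF is a quadratic polynomial in $y$,
\begin{equation}
\label{quadratic}
\hat\bv(\x_i,y)^T\,\hat\M^{-1}\,\hat\bv(\x_i,y)\,=\,A_i\,(y-f_i)^2+C_i\,,\qquad A_i>0\,.
\end{equation}
Predict its minimizer $\hat y_i$ on $[-1,1]$. Then add $w_i\,\hat\bv(\x_i,y_i)\hat\bv(\x_i,y_i)^T$ to $\hat\M$, where $w_i:=\eps/A_i$.

\begin{theorem}
\label{th-reg}
Let $(\x_i,y_i)_{i\leq N}$ be any sequence in $\R^n\times[-1,1]$. Let $p,q\in\R[\x]_k$, $k\leq t$, with $\Vert p\Vert_k^2+\Vert q\Vert_k^2=1$ and $\Gamma:=\max_i\omega(\x_i)^k/q(\x_i)^2<\infty$. Then Rule C satisfies
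\[\sum_{i=1}^N(y_i-\hat y_i)^2\,\leq\,(1+5\eps)\,\kappa\,\Big[\sum_{i=1}^N\Big(y_i-\frac{p(\x_i)}{q(\x_i)}\Big)^2+1+\frac{r_t}{\eps}\log(N\Gamma)\Big]\,.\]
\end{theorem}

\begin{proof}
Let $\M$ be the upper left block of $\hat\M$, which is the matrix $\M_t(\cdot)$ of the weighted points seen so far. Let $S$ be its Schur complement, so that $\det S=\det\hat\M/\det\M$. As $\vert y_l\vert\leq1$, the lower right block of $\hat\M$ is at most $\M$, and hence $S\preceq\M$.

At the start of round $i$, put $K_i:=1/\Lambda^{\M}(\x_i)$. By block inversion, \eqref{quadratic} is $K_i$ plus a nonnegative quadratic polynomial in $y$ with leading coefficient $1/\Lambda^S(\x_i)$. Thus $C_i\geq K_i$ and $A_i=1/\Lambda^S(\x_i)\geq K_i$. Round $i$ therefore multiplies $\det S$ by
\[\frac{1+\eps(y_i-f_i)^2+\eps C_i/A_i}{1+\eps K_i/A_i}\,\geq\,1+\frac{\eps\,(y_i-f_i)^2}{1+\eps}\,\geq\,1+\frac{\eps\,(y_i-\hat y_i)^2}{1+\eps}\,.\]
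Since $(y_i-\hat y_i)^2\leq4$, we obtain after the last round, with $\nu:=\sum_iw_i\delta_{\x_i}$,
\begin{equation}
\label{C-1}
\frac{\eps}{1+5\eps}\sum_{i=1}^N(y_i-\hat y_i)^2\,\leq\,\log\det S\,\leq\,\log\det\M_t(\nu)\,.
\end{equation}
We use Lemma \ref{lem-det} with $B=N\Gamma$ and $\psi_i:=(p(\x_i)-y_iq(\x_i))^2+q(\x_i)^2/N$. Let $h\in\R[\x]_{t-k}$ with $h(\x_i)=1$. At the start of round $i$, by \eqref{CF}, the minimizing property of the Schur complement, and \eqref{product},
\[\frac{q(\x_i)^2}{A_i}\,\leq\,(hq)^TS\,(hq)\,\leq\,(hp,hq)^T\,\hat\M\,(hp,hq)\,\leq\,\Vert h\Vert_{t-k}^2+\int h^2\,d\rho_i\,.\]
So $\Lambda^{\rho_i}_{t-k}(\x_i)\geq q(\x_i)^2/A_i$, that is, $X_i\leq\eps\,\psi_i/q(\x_i)^2$. The result follows from \eqref{C-1} and Lemma \ref{lem-det}.
\end{proof}

Each predictor of Rule C is a rational function of degree at most $2t$ with no real pole, truncated to $[-1,1]$. Theorem \ref{th-reg} compares these predictors with any competitor in a nonconvex least squares problem, and no initial guess is needed. In contrast, the Sanathanan--Koerner iteration can cycle, and its fixed points need not be optimal \cite{Hok}.

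\section{Conclusion}

When it is allowed to choose the weights of the data, the Christoffel function yields a classifier that is within a factor $1+\eps$ of any semi-algebraic classifier, up to an additive term, on arbitrary data and with bandit feedback.

Some limitations remain. The additive term is exponential in the dimension of the variety that carries the data. For fixed $n,m,D$ and $\gamma$, the choice $\eps=N^{-1/(n+3)}$ in Theorem \ref{th-semi} gives a regret of order $N^{(n+2)/(n+3)}$ up to logarithms. We do not know whether the order $\sqrt N$ of exponential weights can be reached in time polynomial in $D$ and $\log(1/\gamma)$. Finally, the weights can span many orders of magnitude, and the behaviour of the three rules in finite precision has not been studied here.

\end{document}
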